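# Accelerated path following with a continued-fraction barrier for semidefinite optimization with few constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semidefinite optimization (SDO) problems with $n\times n$ matrices and $m\le n$ constraints, for which a strictly feasible primal–dual pair with gap $n\mu^0$ is known. We build a barrier by applying a power kernel to a short matrix continued fraction that depends on an $m\times m$ weight, and we follow its central path with accelerated steps. A feasible pair with gap at most $\varepsilon$ is found in $O(\sqrt{m\log n}\,L)$ iterations if each iteration optimizes the weight exactly, as an evaluation of the matrix Lee–Sidford barrier does. Here $L=O(\log\frac{n\mu^0}{\varepsilon})$ for a well-centered start and $\varepsilon\le\mu^0$. The earlier bounds are $O(\sqrt n\,L)$ for kernel-function methods and $O(\sqrt m\,(\log n)L)$ for the matrix Lee–Sidford barrier. A second variant solves no auxiliary optimization problem. It takes $O(\sqrt m\,(\log n)^{2/3}L)$ iterations of $O(mn^3\log\log n)$ operations each.

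*Keywords:* semidefinite optimization, interior-point methods, weighted barrier, acceleration.
*AMS Subject Classification:* 90C22, 90C25, 90C51.

## 1 Introduction

Nesterov and Nemirovskii [13] showed that interior-point methods solve SDO problems in $O(\sqrt n\log\frac{n\mu^0}{\varepsilon})$ iterations. Peng, Roos and Terlaky [14] and Bai, El Ghami and Roos [2, 7] used kernel functions to bring large-update methods within a factor $\log n$ of this bound. Li and Terlaky [11] attained the bound in a wide neighborhood. Djeffal and Djeffal [6] studied the kernel $(p+1)t^2-(p+2)t+t^{-p}$ with $p>4$. Their Theorem 2 bounds the number of iterations by
$$6(p+1)^{\frac{3p+4}{2(p+1)}}\,\Psi_0^{\frac{p+2}{2(p+1)}}\,\frac1\theta\log\frac{n\mu^0}{\varepsilon},$$
where $\theta$ is the update parameter and $\Psi_0$ bounds the proximity after an update. At best this is $O(\sqrt n\log\frac{n\mu^0}{\varepsilon})$.

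For $m<n$ the factor $\sqrt n$ can be reduced. The hybrid volumetric barrier gives $(mn)^{1/4}$ [1, 13]. The universal and entropic barriers give $\sqrt m$, but they require high-dimensional integration [3, 13]. For linear optimization, Lee and Sidford [9] obtained $\sqrt m$ up to logarithms by weighting the constraints. Song and Zhang [15] recently constructed a matrix version of their barrier with parameter $O(m\log^2(2mn))$. It halves the gap in $O(\sqrt m\log n)$ Newton steps, each of which uses an optimal $m\times m$ weight. To our knowledge this is the best bound for small $m$ that avoids integration.

In this paper we lower this factor to $\sqrt{m\log n}$, again with one weight optimization per iteration. With explicit steps only, we obtain $\sqrt m\,(\log n)^{2/3}$. Both variants are deterministic. The first improves on [6] whenever $m\log n=o(n)$. These are iteration bounds in exact arithmetic, and we do not improve the running time of the randomized algorithm in [15].

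We start from the potential of Song and Zhang, and we borrow their use of exponential curves of weights. Acceleration needs a Hessian bound in one fixed norm on a region of constant size. The obstacle is a noncommutative term of the Hessian that the weight does not control. We therefore replace their matrix sum of squares by a continued fraction of depth $O(\log\log n)$. Each level puts the term created by the previous level under the control of the weight, and leaves a new term with at most half the influence. The recursion itself is known from free probability [8, 10]. Our inner loop is Nesterov's method [12] with the momentum damping of Carmon et al. [4]. The exponent $2/3$ is familiar from [5, 16].

Section 2 describes the path and the algorithm. Section 3 defines the barrier and proves its properties. Section 4 derives the iteration bounds, and Section 5 concludes.

We write $E$ for an identity matrix, $U\bullet V=Tr(U^TV)$, and $\otimes$ for the Kronecker product. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The relation $a\lesssim b$ means $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We put $\omega(t)=t-1-\log t$. Then $\omega(t)\ge(t-1)^2/3$ on $(0,4/3]$, and $\omega(t)\asymp(t-1)^2\asymp\log^2t$ on $[1/2,2]$.

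## 2 Preliminaries

### 2.1 The central path

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, where $n\ge3$ and $1\le m\le n$. Put $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $A(y)=\sum_iy_iA_i$. The primal and dual problems are
$$\min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{b^Ty:\ S(y)=C-A(y)\succeq0\}.$$

**Assumption 1.** $A(y)=0$ only for $y=0$.

**Assumption 2.** A feasible triple $(X^0,y^0,S^0)$ with $X^0,S^0\succ0$ is given.

For $0<\varepsilon\le X^0\bullet S^0=n\mu^0$ define
$$\chi=\frac{X^0\bullet S^0}{\lambda_{\min}(X^0S^0)}\ge n,\qquad L=\log\chi+\log\frac{n\mu^0}{\varepsilon}.$$
We call the start *well centered* if $\chi\le n^{O(1)}$, as is the case in [6]. Then $L=O(\log\frac{n\mu^0}{\varepsilon})$ for $\varepsilon\le\mu^0$.

An iterate is a pair $z=(y,H)$ with $S(y)\succ0$ and an $m\times m$ weight $H\succ0$. Section 3 attaches to $z$ a barrier value $\Psi(z)$, an $n\times n$ matrix $X(z)\succ0$ and an $m\times m$ matrix $T(z)\succeq0$.

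Let $Q(S)_{ij}=Tr(A_iS^{-1}A_jS^{-1})$ and $H^0=K_0mQ(S^0)$, where $K_0$ is a constant. For $\mu>0$ and $\kappa\ge0$ put
$$f(z)=-\frac{b^Ty}{\mu}+\log\det H+\Psi(z)-\frac1n\log\det S(y)+\kappa P(z),\tag{1}$$
where $P(z)=H^0\bullet H^{-1}+(y-y^0)^TH^0(y-y^0)$. The last term serves only to start the method.

A *center* is a stationary point $z^*$ of $f$. The centers with $\kappa=0$ form our central path. We use the local norm
$$\|(h,\Gamma)\|_z^2=h^T(H+T(z))h+\|H^{-1/2}\Gamma H^{-1/2}\|_F^2 .$$
Given a center $z^*$, we write
$$\|\cdot\|_*=\|\cdot\|_{z^*},\qquad \mathcal B=\{z:\|z-z^*\|_*\le\tfrac1{10}\},\qquad \Delta(z)=f(z)-f(z^*).$$
The function $\Delta$ is our proximity function. We say that $z$ is *$\tau$-close* to $z^*$ if $z\in\mathcal B$ and $\Delta(z)\le\tau$.

### 2.2 The search directions

To recenter a point $\bar z=(\bar y,\bar H)$, we approximately minimize
$$F(z)=f(z)+Tr\,\omega(\bar H^{-1}H)+\tfrac12\|z-\bar z\|_{\bar z}^2 .\tag{2}$$
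The middle term cancels the concave term $\log\det H$ in (1). Gradients are taken in the fixed norm $\|\cdot\|_{\bar z}$. Thus $\nabla F=(h,\Gamma)$ is found from
$$(\bar H+T(\bar z))h=\partial_yF,\qquad \Gamma=\bar H(\partial_HF)\bar H.$$

An *inner iteration* transforms two points $x,v$ as follows:
$$\begin{gathered}
w=\frac{x+\eta v}{1+\eta},\qquad g=\nabla F(w),\qquad \alpha=\min\Big\{\eta,\frac1{2\eta\ell}\Big\},\qquad \lambda=\alpha+\frac{\alpha(1-\alpha)}\eta,\\
x^+=(1-\lambda)x+\lambda(w-g/\ell),\qquad v^+=(1-\alpha)v+\alpha(w-g).
\end{gathered}\tag{3}$$
Let $q=\lceil\log_2n\rceil+1$ and $\Lambda=K_1q$, where $K_1\ge1$ is a constant. There are two variants.

* **Variant I** applies (3) in the variable $y$ to $\bar F(y)=\min_HF(y,H)$, with $\eta=\frac14\Lambda^{-1/2}$ and $\ell=\Lambda$.
* **Variant II** applies (3) to $F$ itself, with $\eta=\frac14\Lambda^{-2/3}$ and $\ell=4\Lambda(1+\|g\|_{\bar z})$.

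The routine Center$(\bar z)$ starts from $x=v=\bar y$ in Variant I and from $x=v=\bar z$ in Variant II. It performs $\lceil12/\eta\rceil$ inner iterations and returns $x$, together with its minimizing weight in Variant I.

### 2.3 The interior-point algorithm

Let $\theta=c/\sqrt m$. The absolute constants $c,K_0,K_1,K_2$ are fixed in Section 4.

> 1. Put $z=(y^0,H^0)$, $\mu=X^0\bullet S^0$ and $\kappa=1$. Set $z:=$ Center$(z)$.
> 2. While $\kappa>0$: replace $\kappa$ by $(1-\theta)\kappa$ if $\kappa>\theta^2\chi^{-6}$, and by $0$ otherwise; set $z:=$ Center$(z)$.
> 3. While $5m\mu>\varepsilon$: set $\mu:=(1-\theta)\mu$ and $z:=$ Center$(z)$.
> 4. Repeat $z:=$ Center$(z)$ another $\lceil K_2\log n\rceil$ times.
> 5. With $S=S(y)$, solve $Q(S)u=b/\mu-\mathcal A(X(z))$. Return $y$, $S$ and $X^{\rm out}=\mu\,(X(z)+S^{-1}A(u)S^{-1})$.

Each call of Center is an *outer iteration*.

## 3 The new barrier function

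Let $d=\lceil\log_2q\rceil+1$ and $\psi(t)=(40t)^q/q$. For positive definite $S,Z_0,H$ define the continued fraction
$$N_{k+1}=\sum_{i,j}(H^{-1})_{ij}A_iZ_k^{-1}A_j,\qquad Z_{k+1}=S-N_{k+1}\qquad(0\le k<d).\tag{4}$$
On the set where $Z_1,\dots,Z_{d-1}\succ0$, put
$$\phi(S,Z_0,H)=Tr\,\psi(S^{-1}N_d),\qquad \Psi(y,H)=\phi(S(y),S(y),H).$$
With depth one, $\log\det H+\Psi$ would be the potential of [15] up to scaling. The independent argument $Z_0$ is needed in Lemma 4(iii).

The derivatives of $\phi$ involve the following positive semidefinite matrices, where $0\le k<d$:
$$\begin{gathered}
W=S^{-1}(40N_dS^{-1})^q,\qquad Y_d=40S^{-1}(40N_dS^{-1})^{q-1},\\
Y_k=Z_k^{-1}\Big(\sum_{i,j}(H^{-1})_{ij}A_iY_{k+1}A_j\Big)Z_k^{-1},\qquad (M_k)_{ij}=Tr(Y_{k+1}A_iZ_k^{-1}A_j).
\end{gathered}$$
Let $M=\sum_{k<d}M_k$. For $Z_0=S=S(y)$ we set
$$X(z)=W+\sum_{k<d}Y_k+\frac1nS^{-1},\qquad T(z)_{ij}=Tr(Y_0A_iS^{-1}A_j).$$

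The construction is invariant under a common congruence of $S,Z_0,A_i$ and under a linear change of the variable $y$. We may therefore *normalize* at any given point, so that $S=E$ and $H=E$ there.

At a normalized point, let $B_k$ be the $mn\times n$ matrix with blocks $Z_k^{-1/2}A_i$, and let $\Omega_k=B_kY_{k+1}B_k^T\succeq0$. For symmetric $\Gamma$ and $U$, the definitions give
$$\Omega_k\bullet(\Gamma\otimes E)=M_k\bullet\Gamma,\qquad \Omega_k\bullet(E\otimes Z_k^{-1/2}UZ_k^{-1/2})=Y_k\bullet U.\tag{5}$$
We mark quantities at a second point by hats. Then $N_{k+1}=B_k^TB_k$ and
$$\hat N_{k+1}=B_k^TJ_kB_k,\qquad J_k=\hat H^{-1}\otimes\tilde Z_k^{-1},\qquad \tilde Z_k=Z_k^{-1/2}\hat Z_kZ_k^{-1/2}.\tag{6}$$

**Lemma 1.** *The following statements hold.*

*(i) Along any curve, $\phi'=-\big(W+\sum_{k=1}^{d-1}Y_k\big)\bullet S'-Y_0\bullet Z_0'-(H^{-1}MH^{-1})\bullet H'$.*

*(ii) $W\bullet S=Y_d\bullet N_d$, and $Y_k\bullet Z_k=Y_{k+1}\bullet N_{k+1}=M_k\bullet H^{-1}$ for $k<d$.*

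*(iii) $Y_d\preceq80(W+S^{-1}/n)$.*

*(iv) If $Z_0=S$, then $N_1\preceq\dots\preceq N_d$ and $A(h)S^{-1}A(h)\preceq(h^THh)N_1$.*

*Proof.* Normalize. We have $\phi'=-W\bullet S'+Y_d\bullet N_d'$. By (5) and (6),
$$Y_{k+1}\bullet N_{k+1}'=-M_k\bullet H'-Y_k\bullet Z_k'.$$
Substituting $Z_k'=S'-N_k'$ for $k\ge1$ gives (i).

The first identity in (ii) is immediate, and the other three quantities all equal $Tr\,\Omega_k$.

For (iii), let $t$ be an eigenvalue of $40N_d$. Then $t^{q-1}\le2t^q$ if $t\ge1/2$, and $t^{q-1}\le1/n$ otherwise.

The first claim of (iv) follows by induction from $Z_1\preceq Z_0$. The second follows from $A(h)^2=B_0^T(hh^T\otimes E)B_0$. □

By (i),
$$\partial_yf=\mathcal A(X(z))-\frac b\mu+2\kappa H^0(y-y^0),\qquad \partial_Hf=H^{-1}(H-M-\kappa H^0)H^{-1}.\tag{7}$$

Call a point *regular* if $Z_0\succeq S/2$ and $N_k\preceq S/10$ for $1\le k\le d$. At a regular point $W\preceq Y_d$. If a regular point is normalized and has $Z_0=S$, then $\frac9{10}E\preceq Z_k\preceq E$. Hence, with $D=\pm A(h)$ and by (ii),
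$$\sum_{k=1}^dY_k\bullet D^2\asymp h^TMh,\qquad Y_0\bullet D^2=h^TTh,\qquad Tr\,X\le\tfrac{19}9\,Tr\,M+1.\tag{8}$$

The next two lemmas bound $\phi$ from above and from below by the same quadratic form
$$\mathcal Q=M\bullet\Gamma^2+\sum_{k=1}^dY_k\bullet D^2.$$

**Lemma 2.** *(i) The function $\phi$ and its domain are convex. Moreover, $\phi$ is convex along every curve in its domain on which $S,Z_0$ are affine in $t$ and $H=R^Te^{t\Gamma}R$, with $\Gamma$ symmetric.*

*(ii) At a normalized regular point, the second derivative along a line with direction $(D,D_0,\Gamma)$ satisfies*
$$\phi''\lesssim q\,\mathcal Q+Y_0\bullet D_0^2.$$

The purpose of the continued fraction is that the last term carries no factor $q$.

*Proof.* Let $G$ be symmetric, and let $J(t)$ be a curve of symmetric matrices with $J(0)=E$. At $t=0$,
$$\frac{d^2}{dt^2}\frac{Tr(GJ)^{2q}}{2q}=G^{2q}\bullet(J''-J'^2)+r,\qquad 0\le r\le2q\,G^{2q}\bullet J'^2.\tag{9}$$
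Indeed, the left side equals $G^{2q}\bullet J''+\sum_{j=1}^{2q-1}Tr(G^jJ'G^{2q-j}J')$. In an eigenbasis of $G$, consider the square of an entry of $J'$ that belongs to eigenvalues $\xi,\zeta$. Its coefficient in $r$ is
$$\frac{\xi^{2q}+\zeta^{2q}}2+\sum_{j=1}^{2q-1}\xi^j\zeta^{2q-j}=\frac{(\xi+\zeta)^2}2\sum_{j=0}^{q-1}\xi^{2j}\zeta^{2q-2-2j}.$$
This number lies between $0$ and $q(\xi^{2q}+\zeta^{2q})$, which proves (9).

Normalize at the point under consideration, and take
$$G=\sqrt{40}\begin{pmatrix}0&B_{d-1}\\B_{d-1}^T&0\end{pmatrix},\qquad J=\mathrm{diag}(J_{d-1},\hat S^{-1}).\tag{10}$$
Then $\hat\phi=Tr(GJ)^{2q}/(2q)$ and $G^{2q}=\mathrm{diag}(\Omega_{d-1},W)$. Along a line,
$$J_k'=-\Gamma\otimes E-E\otimes\tilde Z_k',\qquad J_k''=J_k'^2+\Gamma^2\otimes E+E\otimes(\tilde Z_k'^2-\tilde Z_k'').\tag{11}$$
We have $Z_0''=0$ and $Z_{k+1}''=-B_k^TJ_k''B_k$. By induction, $Z_k''\preceq0$ and $J_k''\succeq J_k'^2$. Thus each $Z_k$ is concave on the set where its predecessors are positive definite, and the domain is convex. Since $(\hat S^{-1})''=2D^2$, formula (9) gives $\phi''\ge0$. On an exponential curve the term $\Gamma^2\otimes E$ disappears from (11), and the same argument applies. This proves (i).

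For (ii), put
$$\gamma_k=M_k\bullet\Gamma^2,\qquad u_k=Y_k\bullet(Z_k'Z_k^{-1}Z_k'),\qquad \nu_k=-Y_k\bullet Z_k''.$$
By (5) and (11),
$$\Omega_k\bullet J_k'^2\le2(\gamma_k+u_k),\qquad \nu_{k+1}=\Omega_k\bullet J_k''\le\nu_k+3(\gamma_k+u_k),\qquad\nu_0=0.$$
Regularity gives $B_kB_k^T\preceq E/10$, so $N_{k+1}'^2\preceq\frac1{10}B_k^TJ_k'^2B_k$. Hence
$$u_{k+1}\le\tfrac{10}9\,Y_{k+1}\bullet(D-N_{k+1}')^2\le\tfrac{20}9\,Y_{k+1}\bullet D^2+\tfrac49(\gamma_k+u_k).$$
Since $2^{1-d}\le1/q$, these recursions yield
$$u_{d-1}\lesssim\mathcal Q+u_0/q,\qquad \nu_{d-1}\le3\sum_{k<d}(\gamma_k+u_k)\lesssim\mathcal Q+u_0.$$
By (9),
$$\phi''\le(1+4q)(\gamma_{d-1}+u_{d-1}+W\bullet D^2)+\nu_{d-1}\lesssim q\mathcal Q+u_0.$$
Finally, $u_0\le2Y_0\bullet D_0^2$. □

**Lemma 3.** *Consider a normalized point with $Z_0=S$ and $N_d\preceq E/20$. Let $D,D_0,\Gamma$ be symmetric with spectral norms at most $1/10$. Then $(\hat S,\hat Z_0,\hat H)=(E+D,E+D_0,E+\Gamma)$ is a regular point of the domain, and*
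$$\hat\phi-\phi=-M\bullet\log\hat H-\Big(W+\sum_{k=1}^{d-1}Y_k\Big)\bullet D-Y_0\bullet D_0+\mathcal R,$$
*where $\mathcal R\ge0$ and $\mathcal Q+Y_0\bullet D_0^2\lesssim\mathcal R+\|D\|_F^2/n$.*

*Proof.* By Lemma 1(iv), all $N_k\preceq E/20$. Suppose that $\|\tilde Z_k-E\|_2\le1/6$, as is true for $k=0$. Then $\|J_k-E\|_2\le1/3$, so $\|\hat N_{k+1}-N_{k+1}\|_2\le1/60$. It follows that
$$\|\tilde Z_{k+1}-E\|_2\le\tfrac{20}{19}\big(\tfrac1{10}+\tfrac1{60}\big)<\tfrac16.$$
These bounds therefore hold for all $k$. In particular $\hat N_k\preceq E/15\preceq\hat S/10$, so the second point is regular.

Define $a_k=\Omega_k\bullet\omega(J_k)\ge0$ and $e_k=\Omega_k\bullet(E\otimes\omega(\tilde Z_k))\ge0$. From $B_kB_k^T\preceq E/20$, $Z_k\preceq E$ and (5), we get
$$Y_{k+1}\bullet(\hat N_{k+1}-N_{k+1})^2\le\tfrac3{20}a_k,\qquad Y_k\bullet(\hat Z_k-Z_k)^2\le3e_k.\tag{12}$$
Put $l_k=\Omega_k\bullet\log J_k$. Since
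$$\log J_k=-(\log\hat H)\otimes E-E\otimes\log\tilde Z_k,\tag{13}$$
we have the identities
$$l_k=-M_k\bullet\log\hat H-Y_k\bullet(\hat Z_k-Z_k)+e_k,\qquad Y_{k+1}\bullet(\hat N_{k+1}-N_{k+1})=l_k+a_k.$$
For $k\ge1$ they give $l_k-l_{k-1}=-M_k\bullet\log\hat H-Y_k\bullet D+a_{k-1}+e_k$. Summing over $k$, we obtain the stated expansion with
$$\mathcal R=\rho+\sum_{k\le d-1}e_k+\sum_{k\le d-2}a_k,\qquad \rho=\hat\phi-\phi-l_{d-1}+W\bullet D.$$

We bound $\rho$ from below in two ways. Take $G,J$ from (10). The function $t\mapsto Tr(GJ^t)^{2q}$ is convex, as we see at $t_0$ by applying (9) to $J^{t_0/2}GJ^{t_0/2}$ and $J^{t-t_0}$. Its tangent at $0$ gives $\hat\phi-\phi\ge l_{d-1}-W\bullet\log\hat S$. Therefore
$$\rho\ge W\bullet\omega(\hat S)\ge\tfrac13W\bullet D^2.\tag{14}$$
In particular $\mathcal R\ge0$.

Next put $V=\hat S^{-1/2}-E$, so that $V\succeq-D/2$ and $V^2\preceq D^2$. The function $Tr\,\psi(\cdot)$ is convex on positive semidefinite matrices and has gradient $Y_d$ at $N_d$. Thus
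$$\begin{aligned}\hat\phi-\phi&\ge Y_d\bullet\big((E+V)\hat N_d(E+V)-N_d\big)\\&\ge l_{d-1}+a_{d-1}+2W\bullet V+2Tr\big(Y_dV(\hat N_d-N_d)\big).\end{aligned}$$
By Cauchy–Schwarz and (12), the last term is at least $-Y_d\bullet D^2-\frac3{20}a_{d-1}$. Hence
$$\rho\ge\tfrac{17}{20}a_{d-1}-Y_d\bullet D^2.\tag{15}$$

Let $\mathcal R'=\mathcal R+\|D\|_F^2/n$. Lemma 1(iii) and (14) give $Y_d\bullet D^2\lesssim\mathcal R'$. Then (15) gives $a_{d-1}\lesssim\mathcal R'$, and so $\sum_{k<d}(a_k+e_k)\lesssim\mathcal R'$.

For $1\le k<d$ we have $D=(\hat Z_k-Z_k)+(\hat N_k-N_k)$. By (12), $Y_k\bullet D^2\lesssim e_k+a_{k-1}$, and also $Y_0\bullet D_0^2\le3e_0$. The three matrices in (13) commute, so comparing their eigenvalues gives $M_k\bullet\Gamma^2\lesssim a_k+e_k$. Adding these estimates completes the proof. □

**Lemma 4.** *Let $z^*$ be a center, and normalize at $z^*$. All points of $\mathcal B$ are regular, and the following hold for $z\in\mathcal B$.*

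*(i) $\|A(h)\|_2^2\le h^Th/20$, $\ Tr\,X(z^*)\le4m$, and $|X(z^*)\bullet A(h)|\lesssim\sqrt m\,\|(h,0)\|_*$.*

*(ii) $\|z-z^*\|_*^2\lesssim\Delta(z)$.*

*(iii) Each of $\|\cdot\|_z^2$ and $\|\cdot\|_*^2$ is at most $O(1+\Delta(z))$ times the other.*

*(iv) The Hessian of $f$ at $z$, measured in $\|\cdot\|_*$, has norm $O\big(q+q\|\partial_Hf(z)\|_F+\Delta(z)\big)$.*

*Proof.* (i) By (7), $M+\kappa H^0=E$ at $z^*$. Lemma 1(ii) then gives
$$Tr(40N_d)^q=Tr\,M_{d-1}\le m\le2^q,$$
so $N_d\preceq E/20$. The first claim follows from Lemma 1(iv), and the second from (8). Also $X\bullet A(h)^2\lesssim\|(h,0)\|_*^2$, by (8), $W\preceq Y_d$ and the first claim. Cauchy–Schwarz gives the third claim. Lemma 3 now applies throughout $\mathcal B$ and shows that its points are regular.

(ii) Let $z-z^*=(h,\Gamma)$, and apply Lemma 3 with $D=D_0=-A(h)$. By (7) the first-order terms cancel, and
$$\Delta(z)=\mathcal R+\frac1nTr\,\omega(\hat S)+\kappa H^0\bullet\omega(\hat H^{-1})+\kappa h^TH^0h.$$
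By Lemma 3 and (8), this is at least a constant times
$$(M+\kappa H^0)\bullet(\Gamma^2+hh^T)+h^TT(z^*)h=\|z-z^*\|_*^2.$$

(iii) Fix a unit vector $u$, and put $U=A(u)^2\preceq E/20$. For $|t|\le1$, let $\varphi(t)$ be the value of (1) at $z$ when $\hat Z_0=\hat S$ is replaced by $\hat S-tU$. Since $\|D\|_2\le1/40$, Lemma 3 applies with $D_0=D-tU$. The computation in (ii) gives
$$\varphi(t)\ge f(z^*)+t\,u^TT(z^*)u.\tag{16}$$
Let $\hat Y_0$ be taken at the modified point. Lemmas 1 and 2 give
$$\varphi'=\hat Y_0\bullet U,\qquad 0\le\varphi''\lesssim\hat Y_0\bullet(U\hat S^{-1}U)\le\varphi'.$$
By Grönwall's inequality, $\varphi'(t)\asymp\varphi'(0)\asymp u^TT(z)u$ on $[-1,1]$. Taking $t=1$ and $t=-1$ in (16), we obtain
$$u^TT(z^*)u\lesssim\Delta(z)+u^TT(z)u,\qquad u^TT(z)u\lesssim\Delta(z)+u^TT(z^*)u.$$
Together with $\|\hat H-E\|_2\le1/10$, this proves (iii).

(iv) Apply Lemma 2 and (8) at $z$. In any direction $(h,\Gamma)$,
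$$0\le\Psi''\lesssim q\|\hat M\|_2\,\|(h,\Gamma)\|_*^2+h^TT(z)h.$$
By (7), $\|\hat M\|_2\lesssim1+\|\partial_Hf(z)\|_F$. The last term is bounded by (iii). The other terms of (1) have Hessians of norm $O(1)$, by (i) and $\kappa H^0\preceq E$. □

## 4 Analysis of the algorithm

### 4.1 The step sizes

We first analyze (3) for an abstract function.

**Lemma 5.** *Let $F$ be $1$-strongly convex on a convex subset of a Euclidean space, with an interior minimizer $z^\sharp$. Let $\delta=F(x_0)-F(z^\sharp)\le1/2$ and $\Lambda\ge1$. Assume one of the following conditions.*

*(I) The set $\mathcal S=\{F\le F(z^\sharp)+8\delta\}$ is compact, $F$ is defined and $C^2$ near $\mathcal S$, and $\|\nabla^2F\|\le\Lambda$ on $\mathcal S$.*

*(II) On the ball of radius $2\sqrt\delta+1/\Lambda$ about $z^\sharp$, $F$ is defined and $C^2$, and $\|\nabla^2F\|\le\Lambda(1+\|\nabla F\|)$.*

*Run (3) from $x=v=x_0$ with the parameters of the corresponding variant. After $\lceil12/\eta\rceil$ iterations, $F(x)-F(z^\sharp)\le\delta/2$.*

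*Proof.* We may assume $z^\sharp=0$, $F(0)=0$ and $\delta>0$. Put $\mathcal E=F(x)+\frac12\|v\|^2$. Initially $\mathcal E\le2\delta$. While this bound holds, $x,v,w$ have norm at most $2\sqrt\delta$.

We first show that
$$F(w-g/\ell)\le F(w)-\|g\|^2/(2\ell).\tag{17}$$

In case (II) the step has length at most $1/(4\Lambda)$. By Grönwall's inequality, $1+\|\nabla F\|$ grows along it by a factor of at most $e^{1/4}$. The Hessian norm therefore stays below $\ell$, and (17) follows.

In case (I), a gradient step with coefficient $1/\Lambda$ from a point of $\mathcal S$ decreases $F$ for as long as it remains in $\mathcal S$. So it never leaves $\mathcal S$, and it gains at least $\|\nabla F\|^2/(2\Lambda)$. Consequently $\|\nabla F\|^2\le2\Lambda F$ on $\mathcal S$, and $\sqrt F$ is $\sqrt{\Lambda/2}$-Lipschitz there. Now $\|w-x\|\le4\eta\sqrt\delta=\sqrt{\delta/\Lambda}$ and $\sqrt{2\delta}+\sqrt{\delta/2}<\sqrt{8\delta}$. Thus the segment from $x$ to $w$ stays in $\mathcal S$, and (17) follows.

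Next, convexity of the squared norm gives
$$\tfrac12\|v^+\|^2\le\tfrac{1-\alpha}2\|v\|^2+\alpha\big(\tfrac12\|w\|^2-\langle g,w\rangle\big)-\alpha(1-\alpha)\langle g,v-w\rangle+\tfrac{\alpha^2}2\|g\|^2.$$
By strong convexity, $\frac12\|w\|^2-\langle g,w\rangle\le-F(w)$. Since $v-w=(w-x)/\eta$, we also have $-\langle g,v-w\rangle\le(F(x)-F(w))/\eta$. Moreover $\alpha/\eta\le\lambda\le1$, so (17) gives
$$F(x^+)\le(1-\lambda)F(x)+\lambda F(w)-\lambda\|g\|^2/(2\ell).$$
When we add these inequalities, the terms in $F(w)$ cancel. Since $\lambda/\ell\ge\alpha/(\eta\ell)\ge2\alpha^2$, we obtain
$$\mathcal E^+\le(1-\alpha)\mathcal E-\tfrac12\alpha^2\|g\|^2.$$

In case (I) we always have $\alpha=\eta$. In case (II), $\alpha<\eta$ implies $\ell>8\Lambda^{4/3}$, hence $\|g\|>1$ and $\ell\le8\Lambda\|g\|$. Then $\alpha\|g\|\ge1/(16\eta\Lambda)$, and
$$\tfrac12\alpha^2\|g\|^2\ge\eta/8\ge\eta\mathcal E/8.$$
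In all cases $\mathcal E^+\le(1-\eta/8)\mathcal E$. After $\lceil12/\eta\rceil$ iterations, $\mathcal E\le2e^{-3/2}\delta<\delta/2$. □

### 4.2 Decrease of the proximity function during an outer iteration

**Theorem 1.** *There are absolute constants $c_0\in(0,1)$ and $K_1$ with the following property for every $\tau$ below an absolute threshold. If $\bar z$ is $\tau$-close to a center, then both variants of* Center$(\bar z)$ *are well defined and return a point $z\in\mathcal B$ with*
$$\Delta(z)\le(1-c_0)\Delta(\bar z).$$

*Proof.* Normalize at the center $z^*$ and write $\bar\Delta=\Delta(\bar z)$. By Lemma 4, $\|\bar z-z^*\|_*^2\lesssim\bar\Delta$ and $\|\cdot\|_{\bar z}\asymp\|\cdot\|_*$. By Lemma 2, the function (2) is $1$-strongly convex in $\|\cdot\|_{\bar z}$. On $\mathcal B$ we have
$$0\le F(z)-f(z)\lesssim\|z-\bar z\|_*^2,$$
and the gradient of $F-f$ has norm $O(1)$.

Let $z^\sharp$ minimize $F$ on $\mathcal B$, and put
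$$\mathcal K=\{z\in\mathcal B:F(z)\le F(z^\sharp)+8\bar\Delta\}.$$
Since $f(z^*)\le F(z^\sharp)\le f(\bar z)$, we have $\Delta\le9\tau$ on $\mathcal K$. For small $\tau$, Lemma 4(ii) shows that $\|z-z^*\|_*\le1/20$ on $\mathcal K$. In both variants the initial error in Lemma 5 satisfies
$$\delta\le F(\bar z)-F(z^\sharp)\le\bar\Delta.$$

*Variant II.* For small $\tau$ and large $K_1$, the ball in condition (II) lies in $\mathcal B$. On $\mathcal B$, convexity of $F$ gives
$$\Delta(z)\le\bar\Delta+F(z)-F(\bar z)\lesssim1+\|\nabla F(z)\|_{\bar z}.$$
Lemma 4(iv) now yields (II).

*Variant I.* Restrict the minimization defining $\bar F$ to $\mathcal B$ for the moment. The set $\mathcal S$ in (I) is then the projection of a compact subset of $\mathcal K$. For $y\in\mathcal S$, the minimizing pair $(y,H(y))$ is interior to $\mathcal B$, so $\partial_HF=0$ there. By convexity, $H(y)$ is also the unrestricted minimizer used by the algorithm.

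By the implicit function theorem, $\bar F$ is smooth near $\mathcal S$. Its gradient is the $y$-gradient of $F$, and its Hessian is a Schur complement bounded by the $yy$-block of the Hessian of $F$. At these pairs $\|\partial_Hf\|_F\lesssim1$ and $\Delta\le1$. Lemma 4(iv) therefore yields (I).

In either case, Lemma 5 shows that the returned point satisfies
$$f(z)\le F(z)\le f(\bar z)-\tfrac12\big(F(\bar z)-F(z^\sharp)\big).$$
It remains to show that $F(\bar z)-F(z^\sharp)\gtrsim\bar\Delta$. The curve
$$z(t)=(\bar y+t(y^*-\bar y),\ \bar H^{1-t}),\qquad0\le t\le1,$$
joins $\bar z$ to $z^*$ inside $\mathcal B$, with speed $O(\sqrt{\bar\Delta})$. Along it $\log\det H$ is affine, $H^0\bullet H^{-1}$ is convex, and $\Psi$ is convex by Lemma 2(i). Thus $f$ is convex along the curve, and
$$F(z^\sharp)\le F(z(t))\le F(\bar z)-t\bar\Delta+O(t^2\bar\Delta).$$
A small constant $t$ gives the claim. □

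### 4.3 Iteration bound

**Lemma 6.** *For a sufficiently small constant $\tau$, there is a constant $\beta>0$ with the following property. Let $z$ be $(1-c_0)\tau$-close to a center of $f$, and let $f_+$ be the function (1) with new parameters. If $f_+-f$ is $\beta$-Lipschitz on $\mathcal B$ in $\|\cdot\|_*$, then $z$ is $\tau$-close to a center of $f_+$.*

*Proof.* Let $z_+$ minimize $f_+$ on $\mathcal B$. Then $\Delta(z_+)\le\beta\|z_+-z^*\|_*$, so $\|z_+-z^*\|_*\lesssim\beta$ by Lemma 4(ii). For small $\beta$ the point $z_+$ is interior, and hence it is a center of $f_+$.

By Lemma 4(ii) and (iii), $\|z-z_+\|_{z_+}\lesssim\sqrt\tau+\beta$, so this distance is at most $1/10$ for small $\tau$ and $\beta$. Finally, $f_+(z)-f_+(z_+)\le\Delta(z)+\beta\le\tau$ if $\beta\le c_0\tau$. □

We now fix $\tau$ and $\beta$.

**Lemma 7.** *If $K_0$ is sufficiently large and then $c$ is sufficiently small, every call of* Center *starts from a point that is $\tau$-close to a center for the current parameters.*

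*Proof. Step 1.* Normalize at $z^0=(y^0,H^0)$. Then $\|A(h)\|_F^2=h^Th/(K_0m)$ and $\sum_i\|A_i\|_F^2=1/K_0$. Consider the Euclidean ball of radius $1/10$ about $z^0$. For large $K_0$, induction in (4) gives $Z_k\succeq E/2$ and $Tr\,N_k\le3/K_0$ on this ball.

It follows that $W\bullet S\lesssim1/K_0$. By Lemma 1(ii), $Y_{d-1}\bullet Z_{d-1}=W\bullet S$ and $Y_k\bullet Z_k\le\frac12Y_{k+1}\bullet Z_{k+1}$. Thus $W$, $\sum_{k<d}Y_k$ and $M$ have traces $O(1/K_0)$. Consequently $\Psi$ is $O(1/K_0)$-Lipschitz on the ball, and $\|T\|_2\lesssim1$ there. Also
$$|b^Th|/\mu=|X^0\bullet A(h)|/Tr\,X^0\le\|A(h)\|_2.$$
So $f$ differs by an $O(K_0^{-1/2})$-Lipschitz function from
$$\log\det H+P(z)=m+Tr\,\omega(H^{-1})+\|y-y^0\|^2,$$
which grows quadratically away from $z^0$. The minimizer of $f$ on the ball is therefore a center at distance $O(K_0^{-1/2})$ from $z^0$, and $\Delta(z^0)\lesssim1/K_0$. This proves the claim for Step 1, and we fix $K_0$.

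By Theorem 1 and Lemma 6, it now suffices to show that each parameter update changes $f$ by an $O(\theta\sqrt m)$-Lipschitz function on $\mathcal B$. Normalize at the current center $z^*$, and write $X=X(z^*)$ and $S=S(y^*)$.

*Step 2.* Here $\mu=X^0\bullet S^0$. Multiply $\partial_yf=0$ by $y^*-y^0$ and use $A(y^*-y^0)=S^0-S$. This gives
$$2\kappa(y^*-y^0)^TH^0(y^*-y^0)+X\bullet S^0+\frac{X^0\bullet S}{\mu}=X\bullet S+1\le5m.\tag{18}$$
Let $\sigma=\|\kappa H^0\|_2\le1$. By (18), $\|\kappa H^0(y^*-y^0)\|\lesssim\sqrt{\sigma m}$. Also $\|\kappa H^0\|_F\le\sigma\sqrt m$. Hence $\kappa P$ is $O(\sqrt{\sigma m})$-Lipschitz on $\mathcal B$. This settles the updates $\kappa\mapsto(1-\theta)\kappa$.

Inequality (18) also gives $S\preceq5m\mu(X^0)^{-1}\preceq5m\chi S^0$. By Lemma 4(i) and $m\le n\le\chi$,
$$h^TH^0h\le K_0mn(5m\chi)^2\|A(h)\|_2^2\lesssim\chi^6h^Th.$$
When $\kappa\le\theta^2\chi^{-6}$ we therefore have $\sigma\lesssim\theta^2$. This settles the update to $\kappa=0$.

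*Step 3.* Here $\kappa=0$, so $b/\mu=\mathcal A(X)$. The update changes $f$ by $-\frac\theta{1-\theta}X\bullet A(y)$, which is $O(\theta\sqrt m)$-Lipschitz by Lemma 4(i).

Step 4 does not change the parameters. □

**Theorem 2.** *Let $n\ge3$ and $m\le n$, let Assumptions 1 and 2 hold, and let $0<\varepsilon\le n\mu^0$. In exact arithmetic, the algorithm returns a strictly feasible triple with $X^{\rm out}\bullet S\le\varepsilon$ after $O(\sqrt m\,L)$ outer iterations.*

*(i) Variant I takes*
$$O\big(\sqrt{m\log n}\;L\big)$$
*inner iterations in total. Each uses one exact convex minimization over the weight at fixed $y$, one gradient evaluation and one linear system of order $m$.*

*(ii) Variant II takes*
$$O\big(\sqrt m\,(\log n)^{2/3}L\big)$$
*inner iterations in total. Each costs $O(mn^3\log\log n)$ arithmetic operations, with a square root counted as one operation.*

*Proof.* Steps 2, 3 and 4 call Center $O(\sqrt m\log\chi)$, $O(\sqrt m\log\frac{5mn\mu^0}\varepsilon)$ and $O(\log n)$ times, respectively. The total is $O(\sqrt m\,L)$. Each call has $O(q^{1/2})$ inner iterations in Variant I and $O(q^{2/3})$ in Variant II. This gives both iteration bounds.

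To evaluate a gradient, first form the matrices $\sum_j(H^{-1})_{ij}A_j$ in $O(m^2n^2)$ operations. Each of the $d=O(\log\log n)$ levels then costs $O(mn^3+m^2n^2)=O(mn^3)$ for $N_{k+1}$, $Y_k$ and $M_k$. The powers in $W$ and $Y_d$ cost $O(n^3\log q)$ by repeated squaring. All other work in an iteration is $O(mn^3)$.

It remains to check the output. Normalize at the last center. By Theorem 1 and Lemma 4(ii), a suitable $K_2$ makes $\|z-z^*\|_*$ smaller than any prescribed fixed power of $1/n$.

Follow the segment from $z^*$ to $z$. As long as $\|\nabla f\|_*\le1$ we have $\Delta\le1$, so the Hessian of $f$ has norm $O(q)$ by Lemma 4(iv). By continuity, $\|\nabla f(z)\|_*\lesssim q\|z-z^*\|_*$. Thus $\|\nabla f(z)\|_*$ is also smaller than any prescribed fixed power of $1/n$. In particular, (7) gives $M\preceq1.1H$ at $z$, and (8) gives $X(z)\bullet S\le4m$.

At the center, $M=E$ and $\sum_{k=0}^dTr\,Y_k\lesssim m$ by Lemma 1(iii) and Lemma 4(i). Hence (8) gives
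$$\|(h,0)\|_*^2\lesssim m\|A(h)\|_F^2\lesssim m\,h^TQ(S)h.$$
The right-hand side of the system in Step 5 is $r=-\partial_yf(z)$. Therefore
$$\|S^{-1/2}A(u)S^{-1/2}\|_F^2=r^TQ(S)^{-1}r\lesssim m\|\nabla f(z)\|_*^2.$$
Choose $K_2$ so that the left side is at most $1/(2n)^2$. Since $X(z)\succeq S^{-1}/n$, we get $X^{\rm out}\succ0$. By construction $\mathcal A(X^{\rm out})=b$. Finally,
$$X^{\rm out}\bullet S\le(4m+1)\mu\le\varepsilon.\qquad\square$$

## 5 Conclusion

For strictly feasible SDO problems with $m\le n$ constraints, we have replaced the factor $\sqrt n$ of [6] and the factor $\sqrt m\log n$ of [15] by $\sqrt{m\log n}$ when the weight is optimized exactly. With explicit steps the factor is $\sqrt m\,(\log n)^{2/3}$. The same bounds hold for linear optimization, by taking diagonal data. When $m\log n\ge n$, our bounds give no gain over $\sqrt n$.

We do not know whether explicit steps can attain the factor $\sqrt{m\log n}$, or whether the logarithm can be removed. It would also be useful to combine the barrier with the sketching techniques of [15].
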